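\documentclass{article}

\usepackage[margin=1.4in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Main Theorem}

\newcommand{\adv}{\mathit{adv}}
\newcommand{\netadv}{\mathit{netadv}}
\newcommand{\cT}{\mathcal{T}}

\title{Control Complexity of Schulze Voting\\ from Two Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Menton and Singh classified fifteen cases of electoral control for
Schulze voting in the nonunique-winner model: eleven are NP-hard and
four are in P. Their hardness proofs use eight reductions from 3SAT. We
give a short, self-contained proof of the whole classification from two
constructions, one for the seven hard candidate cases and one for the
four voter-partition cases. In each, the decisive subelection has a
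single winner, so one argument covers both tie-handling rules. The
eleven hardness results follow in the unique-winner model as well.
\end{abstract}

\section{Preliminaries}

\subsection{Schulze Voting}

An election $(C,V)$ consists of a set of candidates and a list of
voters, each of whom ranks the candidates linearly. Let $\adv(x,y)$ be
the number of voters who rank $x$ above $y$, and let
$\netadv(x,y)=\adv(x,y)-\adv(y,x)$. Candidate $x$ \emph{beats} $y$ if
$\netadv(x,y)>0$ and \emph{ties} $y$ if $\netadv(x,y)=0$. A
\emph{Condorcet winner} beats every other candidate.

The election graph has an edge $x\to y$ of weight $\netadv(x,y)$ for all
distinct $x,y$. The \emph{strength} of a path is its least edge weight,
and $P(x,y)$ is the greatest strength of a path from $x$ to $y$. Paths
may repeat vertices, which does not affect $P$. We say that $x$
\emph{defeats} $y$ if $P(x,y)>P(y,x)$. The Schulze winners are the
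undefeated candidates, and they can be found in polynomial
time~\cite{Sch11}. We call a candidate \emph{dominant} if it defeats all
others. A dominant candidate is the only winner.

\begin{lemma}\label{lem:path}
If $x$ has a path to $y$ that is stronger than every edge entering $x$,
then $x$ defeats $y$. In particular, a Condorcet winner is dominant.
Also, a candidate that nobody beats is a winner.
\end{lemma}

\begin{proof}
Every path from $y$ to $x$ ends with an edge entering $x$, which gives
the first two claims. If nobody beats $x$, the same observation gives
$P(y,x)\le 0\le\netadv(x,y)\le P(x,y)$.
\end{proof}

We will sometimes describe an election by listing edges with positive
integer weights, at most one for each pair of candidates. Unlisted pairs
tie. McGarvey's method~\cite{McG53} realizes such a list with all
weights doubled: if $\pi$ orders the candidates other than $x,y$, then
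the two votes $x>y>\pi$ and $\pi^{\mathrm{rev}}>x>y$ add $2$ to
$\netadv(x,y)$ and affect no other pair. This takes polynomial time for
polynomially bounded weights. Doubling changes no comparison, so we
ignore it.

\subsubsection{Example Election}\label{sec:example}

Our voter construction is modeled on the following election.

\begin{center}
\begin{tabular}{c|c}
Voters & Ranking\\ \hline
4 & $p>T>a$\\
3 & $a>p>T$\\
2 & $T>a>p$
\end{tabular}
\end{center}

The edges $p\to T$, $T\to a$, and $a\to p$ have weights $5$, $3$, and
$1$, so $p$ is dominant by Lemma~\ref{lem:path}. If two of the first
four voters swap $T$ and $a$, then $a$ becomes the Condorcet winner.

\subsection{Control}

In a control problem a chair alters an election in order to make a
distinguished candidate a winner (the \emph{constructive}
case~\cite{BTT92}) or not a winner (the \emph{destructive}
case~\cite{HHR07}). This is the \emph{nonunique-winner model}, our
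default. The \emph{unique-winner model} replaces ``a winner'' by ``the
only winner.'' We consider the following actions.

\begin{description}
\item[Adding Candidates] The chair adds at most $k$ candidates from a
  given set $D$, whose members the voters have also ranked. The
  \emph{unlimited} version has no bound $k$.
\item[Deleting Candidates] The chair removes at most $k$ candidates
  other than the distinguished one.
\item[Partition of Candidates] The chair splits $C$ into $C_1,C_2$. The
  survivors of $(C_1,V)$ meet all of $C_2$ in a final election.
\item[Runoff Partition of Candidates] The chair splits $C$ into
  $C_1,C_2$. The survivors of $(C_1,V)$ and $(C_2,V)$ meet in a final
  election.
\item[Partition of Voters] The chair splits $V$ into $V_1,V_2$. The
  survivors of $(C,V_1)$ and $(C,V_2)$ meet in a final election.
\end{description}

All of $V$ votes in the final election. Under \emph{ties promote} (TP),
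all winners of a subelection survive. Under \emph{ties eliminate} (TE),
a winner survives only if it is the only winner.

A voting system is \emph{susceptible} to a case of control if the chair
can sometimes achieve a goal that fails in the unaltered election. A
susceptible system is \emph{resistant} if it is NP-hard to decide
whether the chair can succeed, and \emph{vulnerable} if this problem is
in P. For Schulze voting all these problems are in NP, since one can
guess the action.

\section{Results}

Parkes and Xia~\cite{PX12} proved that Schulze voting resists
constructive control by adding candidates and control by adding or
deleting voters. The main result of Menton and
Singh~\cite[Theorems 2.1--2.9]{MS12} is the following classification.

\begin{maintheorem}
In the nonunique-winner model, Schulze voting is
\begin{itemize}
\item resistant to constructive control by adding candidates, limited or
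  unlimited;
\item resistant to constructive control by deleting candidates;
\item resistant to constructive control by partition and by runoff
  partition of candidates, under TE and under TP;
\item vulnerable to destructive control by partition and by runoff
  partition of candidates, under TE and under TP;
\item resistant to constructive and to destructive control by partition
  of voters, under TE and under TP.
\end{itemize}
\end{maintheorem}

We prove the five items in this order. The only hardness facts we assume
are the NP-completeness of 3SAT and of Independent Set~\cite{GJ79}. We
do not treat the discussion of manipulation in~\cite{MS12}, or the
destructive adding and deleting of candidates, which is left
unclassified there.

Two of the items have been revisited. Hemaspaandra, Lavaee, and
Menton~\cite{HLM12} gave a reduction from Hitting Set for limited adding
of candidates. Maushagen et al.~\cite{MNNRS24} found an error in the
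deleting-candidates reduction of~\cite{MS12}, repaired it, and extended
it to the unique-winner model. For the hard partition cases we know of
no proofs other than those of Menton and Singh.\footnote{The TE
construction in~\cite[Theorem 2.3]{MS12} also needs a repair as printed.
Its argument has $c'$ and $a$ win a subelection jointly. But if unlisted
pairs tie, then nobody beats $c'$ while $c'$ beats $a$, so $c'$ defeats
$a$.} The partition cases for maximin voting were settled by Maushagen
and Rothe~\cite{MR20}.

Our simplification comes from two lemmas that identify a dominant
candidate both when the chair succeeds and when the chair fails. The
tie-handling rule then plays no role, and for partition of voters the
same election serves the constructive and the destructive goal.
Table~\ref{tab} compares the two proofs. Borrowed ideas are credited
where they are used.

\begin{table}[ht]
\centering
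\small
\begin{tabular}{|l|c|c|l|}
\hline
Hard cases & Number & Reductions in \cite{MS12} & Proof here\\
\hline\hline
Adding candidates & 2 & 1 & Lemma~\ref{lem:cand}\\
Deleting candidates & 1 & 1 & Lemma~\ref{lem:cand}, with copies\\
Partition of candidates & 4 & 2 & Lemma~\ref{lem:cand}, plus one candidate\\
Partition of voters & 4 & 4 & Lemma~\ref{lem:vot}\\
\hline
\end{tabular}
\caption{The eleven hard cases of the Main Theorem.}\label{tab}
\end{table}

\subsection{Constructive Control by Adding Candidates Cases}

Fix a 3SAT formula $\varphi$ with variables $x_1,\dots,x_n$ and clauses
$c_1,\dots,c_m$, where $n,m\ge1$. The election $E_\varphi$ has as
candidates the $2n$ literals, the $m$ clauses, and three more candidates
$q$, $a$, and $r$. Its edges are as follows, for all $i$, all $j$, and
all literals $\ell$.

\begin{center}
\begin{tabular}{l|c}
Edges & Weight\\ \hline
$q\to a$,\quad $a\to\ell$,\quad $\ell\to c_j$ if $\ell$ occurs in $c_j$ & $m+4$\\
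$r\to x_i$,\quad $x_i\to\bar x_i$,\quad $\bar x_i\to q$ & $m+3$\\
$a\to r$ & $m+2$\\
$c_j\to q$ & $m+1$\\
$a\to c_j$ & $j$
\end{tabular}
\end{center}

The cycles $q\to a\to\ell\to c_j\to q$, and the use of a path through
two complementary literals to detect a conflict, come
from~\cite[Theorem 2.1]{MS12}. The new ingredient is the set of graded
edges from $a$ to $r$ and to the clauses. They single out a winner
whenever $q$ fails.

Let $M=\{a,r,c_1,\dots,c_m\}$. Call a set of candidates $X\supseteq M$
\emph{good} if it contains $q$, contains a literal of every clause, and
contains no pair $x_i,\bar x_i$. A good set exists if and only if
$\varphi$ is satisfiable.

\begin{lemma}\label{lem:cand}
Restrict $E_\varphi$ to a set of candidates $X\supseteq M$. If $X$ is
good, then $q$ is dominant. Otherwise some member of $M$ is dominant.
\end{lemma}

\begin{proof}
If $q\notin X$, then $a$ is the Condorcet winner. So let $q\in X$. We
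apply Lemma~\ref{lem:path} in three cases.

\begin{itemize}
\item \emph{Some clause has no literal in $X$.} Let $c_j$ be the first
  such clause. Edges entering $c_j$ have weight at most $j$. Using only
  heavier edges, $c_j$ reaches $q$, then $a$, then $r$, the literals,
  and the later clauses, and it reaches the earlier clauses through
  their literals. So $c_j$ is dominant.

\item \emph{Every clause has a literal in $X$, and $x_i,\bar x_i\in X$
  for some $i$.} Edges entering $r$ have weight at most $m+2$. Using
  only heavier edges, $r$ follows $r\to x_i\to\bar x_i\to q\to a$ and
  goes on to the literals and then to the clauses. So $r$ is dominant.

\item \emph{$X$ is good.} Edges entering $q$ have weight at most $m+3$,
  and $q$ reaches $a$, the literals, and the clauses by edges of weight
  $m+4$. So $q$ defeats all of them. Finally, $q\to a\to r$ has strength
  $m+2$. Since no edge $x_i\to\bar x_i$ is present, paths of at least
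  that strength from $r$ reach only positive literals and clauses. So
  $q$ defeats $r$ too.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}
In both winner models, Schulze voting resists constructive control by
adding candidates, limited or unlimited.
\end{theorem}

\begin{proof}
In $E_\varphi$, start from $M\cup\{q\}$, let $D$ be the set of literals,
and in the limited case let $k=2n$. By Lemma~\ref{lem:cand}, $q$ loses
initially, and can be made a winner, or the only winner, exactly when
$\varphi$ is satisfiable.
\end{proof}

\subsection{Constructive Control by Deleting Candidates Case}

\begin{theorem}
In both winner models, Schulze voting resists constructive control by
deleting candidates.
\end{theorem}

\begin{proof}
As in~\cite{MS12}, we protect candidates from deletion by copying them.
In $E_\varphi$, replace each member of $M$ by $n+1$ copies that tie one
another and inherit its edges. Regard every other candidate as its own
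only copy. Distinguish $q$ and let $k=n$.

After any allowed deletion, the set $X$ of original candidates that
still have a copy contains $M\cup\{q\}$. For $y\in X-\{q\}$, the best
path strengths between $q$ and a remaining copy of $y$ equal those
between $q$ and $y$ in the election on $X$. Indeed, a path in $X$ lifts
to remaining copies, and a path among copies projects to one in $X$ at
least as strong once we skip steps between copies of the same candidate.

By Lemma~\ref{lem:cand}, $q$ is therefore dominant if $X$ is good, and
loses otherwise. In particular $q$ loses initially, and always loses if
$\varphi$ is unsatisfiable. If $\varphi$ has a satisfying assignment,
deleting its $n$ false literals makes $X$ good.
\end{proof}

\subsection{Constructive Control by Partition of Candidates Cases}

\begin{theorem}
In both winner models, Schulze voting resists constructive control by
partition and by runoff partition of candidates, under TE and under TP.
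\end{theorem}

\begin{proof}
Following the idea of~\cite[Theorem 2.4]{MS12}, we distinguish a weak
candidate whose rivals must be eliminated by someone else. Add to
$E_\varphi$ a candidate $p$, with an edge of weight $2$ from each member
of $M$ to $p$, and an edge of weight $1$ from $p$ to $q$ and to each
literal. Paths from $p$ have strength at most $1$. Hence $p$ loses any
election in which it meets a member of $M$, including the unaltered one.
In any other election containing $p$, it is the Condorcet winner.

If $\varphi$ is satisfiable, let $C_1$ be a good set and let $C_2$
consist of $p$ and the remaining literals. By Lemma~\ref{lem:cand}, only
$q$ survives from $C_1$. So $p$ never meets a member of $M$, and is the
only final winner.

Conversely, suppose that some partition makes $p$ a final winner. Then
$p$ never meets a member of $M$. So the part $X$ that does not contain
$p$ includes all of $M$, it holds a subelection, and no member of $M$
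survives that subelection. A dominant candidate survives under either
tie-handling rule, so $X$ is good by Lemma~\ref{lem:cand}. Thus
$\varphi$ is satisfiable.
\end{proof}

\subsection{Destructive Control by Partition of Candidates Cases}

\begin{theorem}
In the nonunique-winner model, Schulze voting is vulnerable to
destructive control by partition and by runoff partition of candidates,
under TE and under TP.
\end{theorem}

\begin{proof}
We use the polynomial-time test of~\cite{MS12} and verify it directly.
Let $p$ be the distinguished candidate. Under TP, accept if some
$y\ne p$ beats $p$. Under TE, accept if some $y\ne p$ beats or ties $p$.
If there is such a $y$, the choice $C_1=\{p,y\}$ eliminates $p$. If
there is none, then by Lemma~\ref{lem:path} $p$ is a winner (under TE,
the only winner) on every set of candidates containing it, so it reaches
and wins the final election.

For susceptibility, take the three votes $p>y>z$, $y>z>p$, and $z>p>y$.
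Here $p$ is a winner, but $z$ beats $p$.
\end{proof}

\subsection{Partition of Voters Cases}

Independent Set asks whether a graph $G_0$ has $k$ pairwise nonadjacent
vertices. We may assume that $k$ is positive and less than the number of
vertices. Let $G$ be the disjoint union of four copies of $G_0$, let $n$
now be the number of vertices of $G$, and let $h=4k$, so $4\le h<n$. Let
$\cT$ be the family of all four-vertex sets that are unions of two
disjoint edges of $G$. This gives the gap between two and four seen in
Section~\ref{sec:example}.

\begin{itemize}
\item[(Y)] If $(G_0,k)$ is positive, some set $I$ of $h$ vertices has
  $|I\cap T|\le2$ for all $T\in\cT$. Any independent set of size $h$
  will do.
\item[(N)] If $(G_0,k)$ is negative, every set $W$ of at least $h-1$
  vertices contains some $T\in\cT$. Indeed, independent sets of $G$ then
  have at most $h-4$ vertices, so $W$ contains an edge, and still
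  contains one after the two ends of that edge are removed.
\end{itemize}

The candidates are $p$, $a$, $b$, and the members of $\cT$. There are
$2n+2$ voters, listed below. A set of candidates inside a ranking may be
ordered arbitrarily.

\begin{center}
\begin{tabular}{c|c|l}
Group & Voters & Ranking\\ \hline
1 & one for each vertex $v$ & $p>\{T: v\in T\}>a>\{T: v\notin T\}>b$\\
2 & $3$ & $a>p>\cT>b$\\
3 & $h-2$ & $\cT>a>p>b$\\
4 & $n-h+1$ & $b>p>\cT>a$
\end{tabular}
\end{center}

Two rivals $a$ and $b$, one for each part, also appear
in~\cite[Theorem 2.8]{MS12}. The idea of making a partition simulate a
bounded deletion of voters, which is the job of group 4, appears
in~\cite[Section 5]{FHHR09}.

At most $n$ voters rank any given candidate above $p$, so $p$ is the
Condorcet winner of the whole election.

\begin{lemma}\label{lem:vot}
If $(G_0,k)$ is positive, some partition of the voters makes $a$
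dominant in one part and $b$ dominant in the other. If $(G_0,k)$ is
negative, every partition leaves $p$ dominant in at least one part.
\end{lemma}

\begin{proof}
Suppose that the instance is positive. Let $V_1$ consist of groups 2 and
3 and the voters of the set $I$ from (Y). Of these $2h+1$ voters, all
rank $a$ above $b$, exactly $h+1$ rank $a$ above $p$, and at least
$3+|I-T|\ge h+1$ rank $a$ above any given $T$. So $a$ is the Condorcet
winner of $V_1$. The other part has $n-h$ voters of group 1 and $n-h+1$
voters of group 4, so its Condorcet winner is $b$.

Now suppose that the instance is negative, and fix a partition. Every
voter who ranks some $T$ above $p$ also ranks $a$ above $p$. So if $p$
beats both $a$ and $b$ in some part, it is the Condorcet winner there
and we are done. Assume that this does not happen. Net advantages add
over the two parts, so $p$ beats each of $a$ and $b$ in some part. We
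can thus name the parts so that $p$ beats $b$ but not $a$ in $V_1$, and
does not beat $b$ in $V_2$.

Only group 4 ranks $b$ above $p$, so $V_2$ has at most $n-h+1$ voters of
group 1. Hence the set $W$ of vertices whose voters lie in $V_1$ has
$|W|\ge h-1$. By (N), it contains some $T^*\in\cT$.

Let $V_1$ have $s\le3$ voters of group 2 and $t\le h-2<|W|$ voters of
group 3. Within $V_1$, the edges entering $p$ satisfy, for all
$T\in\cT$,
\[
\adv(a,p)=s+t,\qquad \adv(T,p)=t,\qquad
\adv(b,p)<|V_1|/2\le\adv(a,p).
\]
So each has advantage at most $s+t$. On the other hand,
\[
\adv(p,b)=|W|+s+t,\qquad \adv(p,T)\ge|W|+s,\qquad \adv(T^*,a)\ge4+t,
\]
and each of these exceeds $s+t$. Since $\netadv=2\,\adv-|V_1|$, the
paths $p\to b$, $p\to T$, and $p\to T^*\to a$ are stronger than every
edge entering $p$. By Lemma~\ref{lem:path}, $p$ is dominant in $V_1$.
\end{proof}

\begin{theorem}
In both winner models, Schulze voting resists constructive and
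destructive control by partition of voters, under TE and under TP.
\end{theorem}

\begin{proof}
The election above can be built in polynomial time, and without control
$p$ is its only winner. Apply Lemma~\ref{lem:vot} under either
tie-handling rule. If $(G_0,k)$ is positive, some partition sends
exactly $a$ and $b$ to the final election. There $a$ is the only winner,
since just the $n-h+1$ voters of group 4 prefer $b$. If $(G_0,k)$ is
negative, every partition sends $p$ to the final election, where it is
the Condorcet winner. Distinguishing $a$ thus proves the constructive
cases, and distinguishing $p$ proves the destructive cases.
\end{proof}

This completes the proof of the Main Theorem.

\end{document}
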